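# Four Matrices Suffice: A Short Proof of the GraphSAGE Clustering Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that aggregate node features can also express properties of graph structure. An early result of this kind, due to Hamilton, Ying and Leskovec, says that four iterations of GraphSAGE can approximate the clustering coefficients of any graph whose nodes have distinct features. Its proof needs three lemmas, a graph coloring and two universal approximation theorems. Here we prove the theorem, with zero error, by writing down four weight matrices. The argument rests on one fact: distinct unit vectors have inner product less than one. A separate extension gives a single parameter setting that works on graphs of every size, provided that their features come from a fixed finite set and are locally distinct.

## 1 Introduction

The clustering coefficient of a node is the fraction of pairs of its neighbors that are adjacent [14]. It is a natural test for a model that passes features along edges, because no single aggregation step reveals whether two neighbors are linked. Hamilton, Ying and Leskovec [5, Theorem 1] showed that GraphSAGE passes this test in the following sense. Given a graph with pairwise separated node features, some choice of parameters approximates all of its clustering coefficients.

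However, their proof is indirect. It builds bump functions around the features, approximates them by perceptrons, and uses these to color the fourth power of the graph. It then approximates two rounds of summation by max-pooling, and approximates a rational function of the result. Errors must be controlled across these stages, and the normalization that ends each GraphSAGE iteration must be undone.

**Present work.** We let the normalization do the work. The first iteration places the nodes at distinct points of a sphere. A hyperplane separates any one of these points from the others, so the second iteration can give each node its own indicator vector. A linear map then reads off the coefficients. This proves the theorem under its original hypotheses, at its original depth, and without appeal to any outside result (Appendix A).

The theorem allows the parameters to depend on the graph, as its authors point out, and our proof uses this freedom. They also give a conditional corollary for classes of graphs. To recover that statement too, we add a construction whose parameters do not depend on the edges (Appendix B). It is not needed for the main proof.

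## 2 Related work

Our argument draws on the original analysis, on memorization by neural networks, and on work about node identifiers.

**Analyses of GraphSAGE.** We keep two devices from [5]: carrying a constant coordinate, and normalizing a vector with one positive entry to obtain an indicator. You et al. [15] remark that networks with one-hot features succeed on this task by memorizing the coefficients. That observation is the last step of our proof. Huang et al. [9] restate the theorem and compare it with a triangle-counting result for permutation-sensitive aggregators.

**Memorization of finite sets.** The shortest route to the theorem that we can assemble from earlier work combines the remark of You et al. with an interpolation theorem, such as that of Zhang et al. [16]. One chooses a direction that separates the inputs, sorts their projections, interleaves thresholds, and solves a triangular system. The resulting network must then be carried through GraphSAGE's normalizations. Our proof has none of these steps.

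Isolating a unit vector by thresholding an inner product is not new. Hardt and Ma [6] do this for data assumed to lie on the sphere, and lookup tables on normalized inputs go back at least to Hecht-Nielsen [7]. Our contribution is to notice that GraphSAGE supplies the sphere itself, so that this elementary device proves the whole theorem.

**Networks with node identifiers.** Unique or random identifiers yield general expressivity theorems for message passing [1, 4, 10, 13], with limitations when one model must serve all graph sizes [11]. Bechler-Speicher et al. [2] use identifiers to detect triangles in three layers. Appendix B follows the plan, found there and in [5], of forwarding identifiers for two hops and comparing them. It also uses the complement coding of Carpenter et al. [3] to keep a norm constant.

## 3 The model: GraphSAGE

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple undirected graph. A node $v$ has neighbor set $\mathcal N(v)$ and degree $d_v$, and $t_v$ denotes the number of edges inside $\mathcal N(v)$. Its clustering coefficient is $c_v=t_v/\binom{d_v}{2}$, with $c_v=0$ if $d_v\le1$. We write $\sigma(s)=\max(s,0)$, applied coordinatewise, and $\mathbf e_i$ for the $i$-th standard basis vector.

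### 3.1 Forward propagation

Algorithm 1 of [5] starts from the features $\mathbf h^0_v=\mathbf x_v$. For $k=1,\dots,K$ it computes

$$
\mathbf y^k_v=\sigma\Big(\mathbf W^k\cdot\mathrm{CONCAT}\big(\mathbf h^{k-1}_v,\ \mathrm{AGGREGATE}_k(\{\mathbf h^{k-1}_u: u\in\mathcal N(v)\})\big)\Big),\tag{1}
$$

$$
\mathbf h^k_v=\mathbf y^k_v/\|\mathbf y^k_v\|_2.\tag{2}
$$

Normalizing a scalar leaves only its sign, so a scalar output must be read before the last normalization: $z_v=y^K_v$. This agrees with the proof in [5], which treats the last iteration as an ordinary perceptron. We perform all earlier normalizations exactly. Appendix A also covers the alternative of normalizing a two-dimensional output and reading its first coordinate.

### 3.2 Aggregator architecture

We use the single-layer pooling aggregator of [5],

$$
\mathrm{AGGREGATE}_k=\max_{u\in\mathcal N(v)}\sigma\big(\mathbf W^k_{\rm pool}\mathbf h^{k-1}_u+\mathbf b^k\big),\tag{3}
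$$

where the maximum is coordinatewise. As in the original proof, degrees are taken to be positive, so that (3) is defined.

## 4 Theoretical analysis

The following is the theorem of [5], with equality in place of approximation.

**Theorem 1.** *Let $\mathcal G$ have features $\mathbf x_v$ in a compact set $U\subset\mathbb R^d$. Assume that, for some $C>0$, we have $\|\mathbf x_u-\mathbf x_v\|_2>C$ whenever $u\ne v$. Then GraphSAGE with $K=4$ has a parameter setting for which $z_v=c_v$ at every node. In particular, $|z_v-c_v|<\epsilon$ for every $\epsilon>0$.*

The full proof is in Appendix A. It sends each node along the path

$$
\text{feature}\ \longmapsto\ \text{point on a sphere}\ \longmapsto\ \text{indicator vector}\ \longmapsto\ c_v .
$$

The representations have dimension at most $\max(2d+1,|\mathcal V|)$, in line with the $O(|\mathcal V|)$ allowance discussed in [5].

The proof works equally well for any nonnegative node labels in place of $c_v$. Theorem 1 is therefore a statement about capacity on a given graph. In the inductive setting the network has to count triangles, and it can do so at the same depth.

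**Theorem 2.** *Let $X\subset\mathbb R^d$ be a set of $m$ vectors. GraphSAGE with $K=4$ has a parameter setting, depending only on $X$ and with all layer dimensions $O(d+m^4)$, that has the following property. If a graph has features in $X$, and distinct nodes at distance at most three have distinct features, then $z_v=c_v$ at every node.*

Here the normalization also performs the division in $c_v$. We build a binary vector with exactly $\binom{d_v}{2}^2$ ones, so its norm is the required denominator (Appendix B).

## 5 Conclusion

The GraphSAGE clustering theorem follows from four explicit matrices, and it holds with zero error. The simplification comes from using the normalization step to separate the nodes. Like the original result, ours shows that suitable parameters exist, and says nothing about whether training finds them.

# Appendices

## A Proof of Theorem 1

*Proof.* Number the nodes $1,\dots,n$. Let $\mathbf p_v$ be the unit vector in the direction of

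$$
\big(\sigma(\mathbf x_v),\ \sigma(-\mathbf x_v),\ 1\big)\in\mathbb R^{2d+1}.
$$

The $\mathbf p_v$ are distinct, since subtracting the second block from the first and dividing by the last coordinate recovers $\mathbf x_v$. Distinct unit vectors have inner product less than one, so there is a $\gamma<1$ with $\mathbf p_u^\top\mathbf p_v\le\gamma$ for all $u\neq v$.

Give every aggregator one coordinate, with zero weights and bias $1$, so that it returns the number $1$. Set

$$
\mathbf W^1=\begin{pmatrix}\mathbf I_d&\mathbf 0\\-\mathbf I_d&\mathbf 0\\\mathbf 0^\top&1\end{pmatrix},\quad
\mathbf W^2=\begin{pmatrix}\mathbf p_1^\top&-\gamma\\\vdots&\vdots\\\mathbf p_n^\top&-\gamma\end{pmatrix},\quad
\mathbf W^3=\begin{pmatrix}\mathbf I_n&\mathbf 0\end{pmatrix},\quad
\mathbf W^4=\begin{pmatrix}c_1&\cdots&c_n&0\end{pmatrix}.
$$

Then $\mathbf h^1_v=\mathbf p_v$. Coordinate $u$ of $\mathbf y^2_v$ is $\sigma(\mathbf p_u^\top\mathbf p_v-\gamma)$, which is $1-\gamma>0$ for $u=v$ and $0$ otherwise. Hence $\mathbf h^2_v=\mathbf e_v$, so $\mathbf h^3_v=\mathbf e_v$ and $z_v=\sigma(c_v)=c_v$. ∎

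Several variants can be read off the matrices.

- **Normalized output.** Add the row $(\sqrt{1-c_1^2},\dots,\sqrt{1-c_n^2},0)$ to $\mathbf W^4$. Then $\mathbf y^4_v=(c_v,\sqrt{1-c_v^2})$ is a unit vector, so its first coordinate is still $c_v$ after (2).
- **Depth and width.** The third iteration only copies its input, so any $K\ge3$ works. We have not tried to minimize width; see [12] for narrower memorizing networks.
- **Neighborhoods.** The aggregators are constant, so sampling the neighbors changes nothing. Isolated nodes are covered if the aggregator also returns $1$ on the empty set.
- **Random features.** Independent draws from an absolutely continuous distribution are almost surely distinct. Since the proof uses only distinctness, it applies almost surely, which gives Corollary 2 of [5].

## B Proof of Theorem 2

We use two standard observations.

- If the aggregator has an extra coordinate equal to $1$, then (1) can apply any affine map before $\sigma$. We give every aggregator such a coordinate.
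- The conjunction of bits $b_1,\dots,b_r$ is $\sigma(b_1+\dots+b_r-r+1)$, as in threshold logic [8]. One coordinate of a layer can compute it, even if some $b_i$ are replaced by $1-b_i$.

*Proof.* Number the elements of $X$ from $1$ to $m$, and call the number $\ell(v)$ of $\mathbf x_v$ the *label* of $v$. Define $\mathbf p_1,\dots,\mathbf p_m$ and $\gamma$ from the elements of $X$ as in Appendix A.

**Iteration 1.** Use $\mathbf W^1$ from Appendix A, so that $\mathbf h^1_v=\mathbf p_{\ell(v)}$. The single-layer map

$$
f(\mathbf h)=\Big(\sigma\Big(\frac{\mathbf p_i^\top\mathbf h-\gamma}{1-\gamma}\Big)\Big)_{i=1}^m
$$

satisfies $f(\mathbf h^1_v)=\mathbf e_{\ell(v)}$.

**Iteration 2.** Pooling $f$ gives the indicator vector $\mathbf a_v\in\{0,1\}^m$ of the labels that occur in $\mathcal N(v)$. Let (1) output

$$
\mathbf y^2_v=\big(f(\mathbf h^1_v),\ \mathbf a_v,\ \mathbf 1-\mathbf a_v\big).
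$$

This binary vector has exactly $m+1$ ones. Normalization therefore divides it by the constant $\sqrt{m+1}$, which we cancel in the weights of the next iteration and its aggregator.

**Iteration 3.** For each pair of labels $\pi=\{i,j\}$ with $i<j$, pool the conjunction of $\mathbf e_{\ell(u)}[i]$ and $\mathbf a_u[j]$ over $u\in\mathcal N(v)$. Call the resulting bit $B_v[\pi]$.

Say that $\pi$ is *present* if $\mathbf a_v[i]=\mathbf a_v[j]=1$. The neighbors of $v$ have distinct labels, so the present pairs correspond bijectively to the $D=\binom{d_v}{2}$ pairs of neighbors.

Suppose that $\pi$ is present, and let $u,u'$ be the neighbors of $v$ labeled $i,j$. Then $B_v[\pi]=1$ exactly when $u$ has a neighbor $w$ labeled $j$. The walk $w,u,v,u'$ puts such a $w$ within distance three of $u'$, which forces $w=u'$. Thus $B_v[\pi]=1$ exactly when $u$ and $u'$ are adjacent.

Let $\mathbf y^3_v$ consist of the following bits. Those in the first three blocks are conjunctions of entries of $\mathbf a_v$, $B_v$ and $1-B_v$.

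| Block | One coordinate for each | Equal to $1$ when | Number of ones |
|---|---|---|---|
| (a) | pair $\pi$ | $\pi$ is present and $B_v[\pi]=1$ | $t_v$ |
| (b) | pair $\pi$ | $\pi$ is present and $B_v[\pi]=0$ | $D-t_v$ |
| (c) | ordered pair $(\pi,\rho)$ with $\pi\ne\rho$ | $\pi$ and $\rho$ are present | $D(D-1)$ |

Append one more coordinate, $\sigma(2-\sum_i\mathbf a_v[i])=\sigma(2-d_v)$, which is $1$ if $d_v=1$ and $0$ otherwise.

**Iteration 4.** Output the sum of block (a) of $\mathbf h^3_v$. If $d_v\ge2$, then $\mathbf y^3_v$ has $t_v+(D-t_v)+D(D-1)=D^2$ ones. Its norm is $D$, so $z_v=t_v/D=c_v$. If $d_v=1$, only the appended coordinate is nonzero, so $z_v=0=c_v$.

Every parameter was defined from $X$ alone, and every layer has $O(d+m^4)$ coordinates. ∎

Theorem 2 recovers Corollary 3 of [5] with zero error. Suppose that, on some class of graphs, $k$ iterations produce indicator vectors of a fixed dimension that are distinct within every three-hop neighborhood. Taking $X$ to be the standard basis gives $z_v=c_v$ after $k+4$ iterations throughout the class.

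Finally, distance three cannot be lowered to two, as an example from [13] shows. Label a triangle $1,2,3$ and a hexagon $1,2,3,1,2,3$ in cyclic order. In both graphs, distinct nodes within distance two have different labels, and each node has one neighbor with each of the other two labels. By induction on $k$, equally labeled nodes receive equal representations in both graphs under any parameters. Yet their clustering coefficients are $1$ in the triangle and $0$ in the hexagon.
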